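# Efficient Online Updating for Regressions with Added Covariates: The Exact Trade-off between Memory and Asymptotic Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression is fitted to a data stream, and new covariates become observable after $k$ blocks. By then the early blocks have been compressed, with no knowledge of the covariates to come. Lin, Lu and Li (2021) studied the asymptotic normality of a homogenized least squares estimator in this setting. We construct an online estimator that attains the semiparametric efficiency bound of the uncompressed data. It needs no homoscedasticity, no smoothness and no model for the early blocks. We then determine what regular estimators can achieve under a memory budget, for blocks of comparable size. If the history is held in $W$ states, with $k^{m/2}\ll W\ll k^{(m+1)/2}$, the optimal covariances are exactly those generated by information operators $0\preceq J\preceq I$ of trace at most $m$. Consequently, although the parameter has fixed dimension, efficiency at every law is possible if and only if $\log W/\log k\to\infty$. The characterization extends to several updates and yields closed-form minimax losses.

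## 1 Introduction

The variables recorded in a long data stream seldom stay the same. A hospital adopts a new laboratory test, or a regulator adds a field to a report. The regression of interest then contains the new variables. The early records lack them, and usually survive only as a summary.

Let the data arrive in blocks $\mathcal D_1,\mathcal D_2,\dots$ from the model

$$y=x^T\beta+z^T\theta+\epsilon,\qquad E[\epsilon\mid x,z]=0,\tag{1.1}$$

where $z$ is recorded only after $\mathcal D_k$. Lin, Lu and Li (2021) keep the Gram matrices of the early blocks and express the early regression in terms of $(\beta,\theta)$. They assume that both regressions are correct and homoscedastic. Their main theorems state normal limits for the resulting estimator, which they describe as efficient for suitable weights. Two difficulties remain.

- Gram matrices do not carry all the information in the early blocks. Those blocks can be almost as informative about $\theta$ as complete records, yet the homogenized estimator of $\theta$ may gain nothing from them.
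- The best summary depends on the joint law of $(x,z,y)$, but it must be formed before any $z$ is seen. One summary has to serve every possible future covariate.

This paper resolves both difficulties. The results are as follows.

1. One online estimator attains the efficiency bound of the uncompressed data, for any number and sizes of blocks (Theorem 3.1). Its covariance is never larger than that in Theorem 3.1 of Lin et al. (2021). The ratio of the variances for $\theta$ can be arbitrarily close to the fraction of complete records.
2. We characterize the covariances attainable when the history has $W$ states (Theorem 3.2). The converse covers all updating rules, including nonlinear, adaptive and randomized ones. It is matched by $m$ counters that take turns among different features.
3. Efficiency at every law requires, and is achieved by, any number of bits of larger order than $\log k$ (Corollary 3.1). With $O(\log k)$ bits the history can be worthless for $\theta$ in the worst case (Proposition 4.1).

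We also show that the covariance stated in Theorem 3.2 of Lin et al. (2021), for correlated $x$ and $z$, can fall below the information bound (Example 2). It therefore cannot hold in general when the correlation is estimated. Theorem 3.1 below supplies a valid replacement.

We close the introduction with the related work. Online updating of linear models was developed by Schifano et al. (2016) and extended to added variables by Wang et al. (2018). Yang and Yao (2026) treat sparse regression with expanding observables. Without storage constraints, (1.1) is a missing covariate problem. Its efficiency bound is due to Robins, Rotnitzky and Zhao (1994). Abrevaya and Donald (2017) give a GMM estimator, and Risebrow and Berrett (2026) give minimax rates. Hu et al. (2022) study efficient fusion with *given* summary statistics. Here the summary itself is optimized, over all rules within a budget.

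On the side of memory, Braverman, Garg and Woodruff (2020) proved that tracking a sum of $k$ random signs takes $\Omega(\log k)$ bits. Braverman, Garg and Zamir (2021) and Braverman et al. (2024) give extensions, including direct sums. Traces of Fisher information were bounded by Barnes, Han and Özgür (2020) for quantized samples, and by Wu, Wang and Deng (2026) for the state of a streaming mean estimator. Quan and Lin (2022) obtain optimal memory orders for nonparametric regression. What is needed here is the exact set of information operators that a budget permits. To our knowledge, neither this description of the attainable covariances in (1.1) nor the resulting efficiency threshold has appeared before.

Several devices are borrowed. Growing lists of instruments go back to Chamberlain (1987), and auxiliary moments to Imbens and Lancaster (1994). Storing residues and decoding them with later data is binning in the sense of Wyner and Ziv (1976). The counters are scheduled by the wrap-around rule of McNaughton (1959). Lemma A.2 adapts the contact-set argument of the Alexandrov–Krylov maximum principle (Krylov, 1976; see Kuo and Trudinger, 1990, for a discrete elliptic version).

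Section 2 presents the models and the estimator, and Section 3 the theoretical properties. Section 4 contains two exactly solved examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Models

Write $u=(x^T,z^T)^T\in\mathbb R^{p+q}$, $w=(x^T,y)^T$ and $\eta=(\beta^T,\theta^T)^T$. Let $P$ be the law of $(u,y)$ and $Q$ the law of $w$. The blocks $\mathcal D_1,\dots,\mathcal D_k$ have sizes $n_1,\dots,n_k$ and contain $n=\sum_j n_j$ draws $w_1,\dots,w_n$ from $Q$. The later blocks contain $M$ draws from $P$. All draws are independent. We put $N=n+M$ and assume throughout that

$$N\to\infty,\qquad M/N\to\rho\in(0,1).$$

The block structure may depend on $N$.

Let $\kappa(u)$ be a subvector, possibly empty, of $(x,z,\operatorname{vec}xz^T)$ whose mean is known to be zero. Including $xz^T$ gives the uncorrelated case of Lin et al. (2021), and omitting it gives their correlated case.

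The model $\mathcal P$ consists of the laws satisfying (1.1), $E\kappa=0$ and $E[uu^T]\succ0$, with $u,y,\kappa$ square integrable. Results are stated at laws in the subclass $\mathcal P_0$, where in addition $u,y,\kappa$ have a finite moment of some order greater than two, and $\sigma^2(u)=E[\epsilon^2\mid u]$ is bounded away from $0$ and $\infty$.

**Memory.** An *updating rule with $W$ states* is a recursion

$$S_0=1,\qquad S_j=\Lambda_j(S_{j-1},\mathcal D_j,\omega)\in\{1,\dots,W\},\qquad j\le k.$$

The maps $\Lambda_j$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. Both $W$ and the maps may depend on $N$. An estimator *with $W$ states* is a function of $S_k$, $\omega$ and the complete records. Thus the budget applies to the history that precedes the update.

**Regularity.** Let $L_0^2$ denote the centered square integrable functions, with norm $\|\cdot\|$. Differentiating the restrictions of the model gives the score space

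$$\mathcal T=\{s\in L_0^2(P):\ E[s\kappa]=0,\ \ E[s\epsilon\mid u]=u^Tb(s)\text{ for some }b(s)\in\mathbb R^{p+q}\}.$$

This space is closed, and $b$ is linear and continuous. It is onto, as the scores $u^Tb\,\epsilon/\sigma^2(u)$ show.

A *path* with score $s\in\mathcal T$ is a family $P_t\in\mathcal P$, for small $t\ge0$, that starts at $P$, is differentiable in quadratic mean with score $s$, and has $\eta(P_t)=\eta+tb(s)+o(t)$. An estimator $\hat\eta$ is *regular* at $P$ if $\sqrt N\{\hat\eta-\eta(P_{1/\sqrt N})\}$ has the same limit law under $P_{1/\sqrt N}$ for all paths.

**Lemma 2.1.** *At every $P\in\mathcal P_0$, the scores of paths are dense in $\mathcal T$.*

For a self-adjoint operator $0\preceq J\preceq I$ on $L_0^2(Q)$, put $\bar s=E[s\mid w]$ and define a positive definite matrix $V_J(P)$ by

$$\|s\|_J^2=\rho\|s\|^2+(1-\rho)\langle\bar s,J\bar s\rangle,\qquad c^TV_J(P)c=\sup_{0\ne s\in\mathcal T}\frac{\{c^Tb(s)\}^2}{\|s\|_J^2}.\tag{2.1}$$

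The operator $J$ measures the share of the early information retained in each direction. The matrix $V_I$ is the semiparametric efficiency bound for the uncompressed data, and $V_0$ is the bound for the complete records alone.

### 2.2 Schedules and parameter estimation

A *schedule* is a finite or infinite list of pairs $(\phi_i,E_i)$. Here $\phi_i$ is a function of $w$ with $|\phi_i|\le1$, and $E_i\subset(0,1]$ is an interval, with $\inf_i|E_i|>0$. The *width* of the schedule is $\sup_\tau\#\{i:\tau\in E_i\}$. The $i$th pair prescribes the sum

$$T_i=\sum_{t\in A_i}\phi_i(w_t),\qquad A_i=\{t:t/n\in E_i\}.$$

Let $\mathcal H_0$ be the span of the functions $1_{E_i}(\tau)\{\phi_i(w)-E\phi_i\}$ in $L^2(d\tau\otimes Q)$. Let $\mathcal H$ be its closure and $\Pi$ the projection onto $\mathcal H$. The *operator of the schedule* is defined by

$$\langle f,Jf\rangle=\|\Pi f\|^2,\qquad f\in L^2_0(Q),\tag{2.2}$$

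where $f$ is regarded as constant in $\tau$. In the *full schedule*, every $E_i$ is $(0,1]$ and the $\phi_i$ run through the indicators of rational boxes. Its operator is $I$ for every $Q$.

Let $a_1,a_2,\dots$ be the indicators of the rational boxes in $\mathbb R^{p+q}$. Choose integers $r\to\infty$ with $r\le\log N$; the growth may be arbitrarily slow. Put $a=(a_1,\dots,a_r)^T$, and let $\phi$ collect the first $r$ features, or all of them if there are fewer. Let $\mathbb P$ denote the average over the complete records, and let $\tilde T_i$ be the stored version of $T_i$ from Section 2.3. Define

$$\chi(\eta')=\begin{pmatrix}a(u)(y-u^T\eta')\\ \kappa(u)\\ \phi(w)\end{pmatrix},\quad 
\hat g(\eta')=\mathbb P\chi(\eta')-\begin{pmatrix}0\\0\\(\tilde T_i/\#A_i)_i\end{pmatrix},\quad
\hat G=\begin{pmatrix}\mathbb P[au^T]\\0\\0\end{pmatrix}.$$

Write $g^\circ$ for $\hat g(\eta)$ computed with the exact sums $T_i$. It has mean zero, and $\sqrt Ng^\circ$ has covariance

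$$\Omega=\frac NM\operatorname{cov}\{\chi(\eta)\}+\operatorname{diag}\left(0,\ 0,\ \left[\frac{N\,\#(A_i\cap A_l)}{\#A_i\,\#A_l}\operatorname{cov}(\phi_i,\phi_l)\right]_{i,l}\right).$$

Form $\hat\Omega\succeq0$ from the sample covariances of the complete records, with $\eta$ replaced by their least squares estimator. The proposed estimator is

$$\tilde\eta=(\hat G^T\hat H\hat G)^{-1}\hat G^T\hat H\,\hat g(0),\qquad \hat H=(\hat\Omega+r^{-1}I)^{-1}.\tag{2.3}$$

It is set to zero if a required inverse does not exist.

### 2.3 Online updating forms

Since $\chi(\eta')$ is affine in $\eta'$, the complete records enter (2.3) through $O(r^2)$ running sums. These are the sums of $uu^T$, of $uy$, and of the entries of $(ay,au^T,\kappa,\phi)$ and their pairwise products.

For the early blocks, put $\mu=\sqrt n/r^2$. Counter $i$ starts at zero. Whenever a block meets $A_i$, it is updated in three steps.

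1. Add the block's contribution to $T_i$.
2. Round at random, without bias, to a neighbouring multiple of $\mu/\lceil\sqrt k\rceil$. For the last block meeting $A_i$, use multiples of $\mu$ instead.
3. Reduce modulo $r^4\mu$.

After the update, $\tilde T_i$ is the number nearest to $\#A_i\,\mathbb P\phi_i$ that is congruent to counter $i$ modulo $r^4\mu$.

A counter can be off the coarse grid only if $A_i$ contains the last index of the block just read. A schedule of width $m\le\infty$ therefore uses at most

$$r^{4r}(2\sqrt k)^{\min(m,r)}\quad\text{states}.\tag{2.4}$$

### 2.4 Extension

To allow several updates, partition $(0,1]$ into fixed intervals $O_1,\dots,O_K$ of lengths $\pi_l>0$. Stage $l$ consists of the records with $t/n\in O_l$ and is delivered in $k_l$ blocks. In this stage only a subvector $w^{(l)}$ of $w$, with law $Q_l$, is recorded.

We use schedules in which each $E_i$ lies in one $O_l$ and the corresponding $\phi_i$ depends only on $w^{(l)}$. The counters of stage $l$ use $k_l$ in place of $k$. Formula (2.3) is unchanged.

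## 3 Theoretical properties

We first give the limit law of the estimator.

**Theorem 3.1.** *Fix a schedule, and let the number and sizes of the blocks be arbitrary. At every $P\in\mathcal P_0$, the estimator (2.3) is regular and*

$$\sqrt N(\tilde\eta-\eta)\xrightarrow{d}N\big(0,V_J(P)\big),$$

*with $J$ given by (2.2). In particular, the full schedule attains $V_I(P)$ at every $P\in\mathcal P_0$.*

**Remark 3.1.**

1. Suppose $\kappa$ contains $xz^T$. The estimator in Theorem 3.1 of Lin et al. (2021) solves linear equations built from $x(y-x^T\beta)$ and $u\epsilon$. For $s\in\mathcal T$ we have $E[sx(y-x^T\beta)]=E[xu^T]b(s)$ and $E[su\epsilon]=E[uu^T]b(s)$. By Le Cam's third lemma that estimator is regular, so its covariance is at least $V_I$. Example 1 shows how large the gap can be.
2. Theorem 3.1 drops homoscedasticity and correctness of the early regression, and efficiency refers to this larger model. In exchange, it asks for slightly more than two moments.
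3. The proof uses the counters only through $|\tilde T-T|=o_p(\sqrt{n/r})$. If $n$ is unknown in advance, the full schedule can be run with ordinary sums. Open the $i$th sum at a time $t_i\ge e^i$, increasing in $i$, and use those with $t_i\le n^{1/4}$.

The main theorem shows that no updating rule improves on schedules. For an integer $m\ge0$, let

$$\mathcal J_m(Q)=\{J\text{ on }L_0^2(Q):\ 0\preceq J\preceq I,\ \operatorname{tr}J\le m\}.$$

Let $\mathcal P_0(Q)$ be the laws in $\mathcal P_0$ with marginal $Q$. They are the possible futures of one and the same early stream.

**Theorem 3.2.** *Fix $Q$ and an integer $m\ge0$.*

*(a) Suppose $\max_{j\le k}n_j=O(n/k)$ and $W=o(k^{(m+1)/2})$. For every updating rule with $W$ states there is a single $J\in\mathcal J_m(Q)$ with the following property. If $P\in\mathcal P_0(Q)$, and an estimator based on the rule is regular at $P$ with limit variable $Y$, then*

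$$\operatorname{var}(c^TY)\ge c^TV_J(P)c\quad\text{for all }c.$$

*(b) Suppose $W/k^{m/2}\to\infty$. For every $J\in\mathcal J_m(Q)$ and $\varepsilon>0$ there is an estimator (2.3) with $W$ states whose asymptotic covariance is at most $(1+\varepsilon)V_J(P)$, simultaneously for all $P\in\mathcal P_0(Q)$.*

**Corollary 3.1.** *Let $k\to\infty$ and $\max_{j\le k}n_j=O(n/k)$. There is an estimator with $W$ states that is regular with covariance $V_I(P)$ at every $P\in\mathcal P_0$ if and only if $\log W/\log k\to\infty$.*

**Remark 3.2.**

1. For $k^{m/2}\ll W\ll k^{(m+1)/2}$ the two parts match. Choosing a summary against any class of future covariates then reduces to choosing $J\in\mathcal J_m(Q)$. Extra memory within this range brings no asymptotic gain.
2. Part (a) holds even if the rule is designed with knowledge of $Q$ and all complete records are stored.
3. The $O(r^2)$ later sums are not charged to $W$. They are $O_p(N)$, and rounding each update to a multiple of $N^{-2}$ does not affect the proof of Theorem 3.1. So $O(r^2\log N)$ bits hold them. When $\log k\asymp\log N$, Corollary 3.1 therefore also holds with the budget imposed on the whole stream.

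For several updates, regard $L_0^2(Q_l)$ as a subspace of $L_0^2(Q)$, and extend operators by zero on its orthogonal complement.

**Theorem 3.3.** *In the setting of Section 2.4, Theorem 3.2 holds with $\mathcal J_m(Q)$ replaced by*

$$\Big\{\sum_{l=1}^K\pi_lJ_l:\ J_l\in\mathcal J_{m_l}(Q_l)\Big\}.$$

*The condition in (a) is that, for each $l$, the blocks of stage $l$ have size $O(n/k_l)$ and $W=o(k_l^{(m_l+1)/2})$. The condition in (b) is that $W/k_l^{m_l/2}\to\infty$ for each $l$.*

## 4 Examples

**Example 1.** Take $p=q=1$. Fix $\beta$, $\theta\in(0,1)$, $\delta>0$ and numbers $0<\alpha_i\le1-\theta$, $i\ge1$. Let $x$ be a fair sign and $y=\beta x+v$, where $v$ is symmetric, independent of $x$, and $|v|$ is uniform on $[1,1+\delta]$. This specifies $Q$.

Let $f_i=f_i(|v|)$ be the Rademacher functions of that interval. They take the values $\pm1$ and are orthonormal in $L^2_0(Q)$. Under $P_i$, let $z\in\{-1,1\}$ satisfy

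$$E[z\mid x,y]=(\theta+\alpha_if_i)/v.$$

Under every $P_i$, the covariates are centered and independent. Both regressions are correct and homoscedastic, and $\sigma^2=Ev^2-\theta^2$. Theorem 3.1 of Lin et al. (2021) applies and gives the variance $\sigma^2/\rho$ for $\theta$.

**Proposition 4.1.** *The efficient variance for $\theta$ at $P_i$ is*

$$v_i^*=(\sigma^2-\alpha_i^2)/\rho+\alpha_i^2.$$

*Let $\max_jn_j=O(n/k)$ and $k^{m/2}\ll W\ll k^{(m+1)/2}$. Consider estimators with $W$ states that are regular at every $P_i$, and let $v_i$ be their asymptotic variances for $\theta$. The infimum of $\sup_i(v_i-v_i^*)$ over these estimators equals*

$$\mathcal E_m=\inf\Big\{e>0:\ \sum_{i\ge1}\Big(\frac{\alpha_i^2}{\alpha_i^2+e}-\rho\Big)_+\le(1-\rho)m\Big\}.$$

Two choices of $\alpha_i$ are instructive.

- If $\alpha_i=1-\theta$ for all $i$, then $v_i^*+\mathcal E_m=\sigma^2/\rho$ for every $m$. In the worst case, no budget polynomial in $k$ does better than discarding the history. The full schedule attains $v_i^*$, and $v_i^*/(\sigma^2/\rho)\to\rho$ as $\theta,\delta\to0$.
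- If $\alpha_i=\alpha i^{-\gamma}$ with $\gamma>0$, a Riemann sum gives, as $m\to\infty$,
$$\mathcal E_m\sim\alpha^2\Big\{\frac1{(1-\rho)m}\int_0^\infty\Big(\frac1{1+t^{2\gamma}}-\rho\Big)_+dt\Big\}^{2\gamma}.$$

**Example 2.** Let $x,e,\epsilon$ be independent standard normal variables. Put $z=Bx+e$ and $y=\beta x+z+\epsilon$, with only $(\beta,B)$ unknown, and take $n=9M$. The Fisher information per record is $0.1I+0.45\,\mathbf 1\mathbf 1^T$. The information bound for $\beta$ is thus $5.5$ at every $(\beta,B)$.

In Theorem 3.2 of Lin et al. (2021), choose $\sigma_0^2=1$ and $\bar\sigma_\varepsilon^2=2$. As $B\to0$, the stated variance for $\beta$ tends to $(0.9/\sqrt2+0.1)^{-2}<1.85$. It is therefore below the bound on an open set of parameters with $B\neq0$.

In a smooth parametric model, an asymptotically normal estimator can beat the information bound only on a Lebesgue null set. This is Theorem 8.9 of van der Vaart (1998), applied here to groups of nine early records and one complete record. Hence no estimator has the stated limit. The discrepancy comes from the step of their proof that replaces $\hat B$ by $B$.

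## 5 Conclusions and future works

When covariates are added midway through a stream, an online estimator can be as efficient as one that keeps all records. The necessary and sufficient memory is any number of bits of larger order than $\log k$. Below that level, a single trace constraint describes the attainable covariances.

At the critical budgets $W\asymp k^{m/2}$, Theorem 3.2 only places the answer between those for $m-1$ and $m$. We have not treated $\rho\in\{0,1\}$, and the converse does not cover blocks of very unequal sizes. These cases, and generalized linear models, are left for further study.

## Appendix: Proofs

We use the following standard facts (van der Vaart, 1998, Lemmas 25.14 and 25.34 and Theorem 6.6). Along a path with score $s$, the law of $w$ is differentiable in quadratic mean with score $\bar s$. Under $P$, the log likelihood ratio of all the data at $P_{t/\sqrt N}$ is

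$$t\Delta_N-\tfrac12t^2\|s\|_I^2+o_p(1),\qquad \Delta_N=N^{-1/2}\Big\{\sum_{i\le n}\bar s(w_i)+M\,\mathbb Ps\Big\}.\tag{A.1}$$

If $(Y_N,\Delta_N)\to(Y,\Delta)$ in law under $P$, then under $P_{t/\sqrt N}$ the limit law of $Y_N$ is that of $Y$ tilted by $\exp(t\Delta-t^2\|s\|_I^2/2)$. This is Le Cam's third lemma.

***Proof of Lemma 2.1.*** Write $s=s_0+\zeta$ with $s_0=E[s\mid u]$. The only constraints on $s_0$ are $Es_0=0$ and $E[s_0\kappa]=0$. They are finite in number, so bounded solutions are dense among all solutions. We may thus assume that $s_0$ is bounded.

Clip $\zeta$ at $\pm1/(4t)$ and subtract the conditional mean given $u$. The result $\zeta_t$ satisfies $|t\zeta_t|\le1/2$ and $\zeta_t\to\zeta$ in $L^2$. The probability density $(1+ts_0)(1+t\zeta_t)$ has the form $1+ts_t$ with $s_t\to s$ in $L^2$. Since $|\sqrt{1+v}-1|\le|v|$, this family is differentiable in quadratic mean with score $s$.

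Its regression function is $u^T\{\eta+tb(s)\}-e_t(u)$, where $e_t=tE[(\zeta-\zeta_t)\epsilon\mid u]$ and $\|e_t\|=o(t)$. Put $\pi_t=t\|e_t\|+t^3=o(t^2)$. Independently with probability $\pi_t$, add $e_t(u)/\pi_t$ to $y$. This addition tends to zero in mean square, and it moves the law by $o(t^2)$ in squared Hellinger distance. The new law lies in $\mathcal P$ and has coefficient $\eta+tb(s)$. $\Box$

The next lemma is a dual form of (2.1). Give $L_0^2(P)\times\mathcal H$ the squared norm

$$\|(\Psi,F)\|_*^2=\|\Psi\|^2/\rho+\|F\|^2/(1-\rho).$$

Let $\mathcal A_c$ be the set of pairs with $F\in\mathcal H_0$ and

$$\Psi=h(u)\epsilon+\lambda^T\kappa+\int_0^1F(\tau,w)\,d\tau,\qquad h\in\operatorname{span}\{a_i\},\quad E[hu]=c,$$

for some vector $\lambda$. The span of the $a_i$ is dense among square integrable functions of $u$, and $E[uu^T]\succ0$. Hence $\mathcal A_c$ is a nonempty translate of the linear space $\mathcal A_0$.

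**Lemma A.1.** *With $J$ as in (2.2), $\inf_{\mathcal A_c}\|(\Psi,F)\|_*^2=c^TV_Jc$.*

*Proof.* Let $c\ne0$. For $s\in\mathcal T$ put $\iota(s)=(\rho s,-(1-\rho)\Pi\bar s)$, so that $\|\iota(s)\|_*=\|s\|_J$. For $(\Psi,F)\in\mathcal A_c$,

$$\langle(\Psi,F),\iota(s)\rangle_*=E[\Psi s]-\langle F,\bar s\rangle=E[h\epsilon s]=c^Tb(s).\tag{A.2}$$

By Cauchy–Schwarz, the infimum is at least $c^TV_Jc$.

Let $(\Psi^*,F^*)$ be the element of least norm in the closure of $\mathcal A_c$, and put $s^*=\Psi^*/\rho$. This element is orthogonal to $\mathcal A_0$, which has three consequences.

- Orthogonality to $(\lambda^T\kappa,0)$ gives $E[s^*\kappa]=0$.
- The functional $h\mapsto E[h\epsilon s^*]$ vanishes whenever $E[hu]=0$. It therefore equals $E[hu^T]b$ for some $b$, and density gives $E[s^*\epsilon\mid u]=u^Tb$.
- Orthogonality to $(\int F\,d\tau,F)$ gives $F^*=-(1-\rho)\Pi\bar s^*$.

Thus $s^*\in\mathcal T$ and $(\Psi^*,F^*)=\iota(s^*)$. By (A.2), the infimum equals $\|s^*\|_J^2=c^Tb(s^*)$. It therefore equals $\{c^Tb(s^*)\}^2/\|s^*\|_J^2\le c^TV_Jc$. $\Box$

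***Proof of Theorem 3.1.***

*Step 1: storage.* Let $C_i$ be the final value of counter $i$ when the reductions are omitted. The modulus is a multiple of both meshes, so the stored value is the residue of $C_i$. The rounding errors are martingale differences, whence $E(C_i-T_i)^2\le2\mu^2$.

Also $E(C_i-\#A_i\mathbb P\phi_i)^2=O(n)$ uniformly in $i$, while the modulus is $r^2\sqrt n$. By Chebyshev's inequality, $\tilde T_i=C_i$ for all $i\le r$ with probability $1-O(r^{-3})$. Hence

$$\sqrt N\,|\hat g(\eta)-g^\circ|=O_p(r^{-3/2}).\tag{A.3}$$

*Step 2: population weights.* Put $G=E\hat G$, $H=(\Omega+r^{-1}I)^{-1}$ and $L=(G^THG)^{-1}G^TH$. The matrix $G$ has full column rank for large $r$. The vector $\ell_N=L^Tc$ minimizes $\ell^T\Omega\ell+|\ell|^2/r$ subject to $G^T\ell=c$, and the minimum is $c^T(G^THG)^{-1}c$.

Split a feasible $\ell$ as $(\ell',\lambda,\gamma)$, and put

$$h=\ell'^Ta,\qquad F=\sum_i\gamma_i1_{E_i}(\phi_i-E\phi_i)/|E_i|.$$

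This defines an element of $\mathcal A_c$, and each element arises in this way once $r$ is large. Since $\#(A_i\cap A_l)=n|E_i\cap E_l|+O(1)$ and $\inf_i|E_i|>0$,

$$\ell^T\Omega\ell=\frac NM\|\Psi\|^2+\frac Nn\|F\|^2+O(r|\ell|^2/N).\tag{A.4}$$

Compare $\ell_N$ with fixed feasible vectors padded with zeros. By Lemma A.1, the upper limit of the minimum is at most $c^TV_Jc$. In particular, $\|(G^THG)^{-1}\|=O(1)$ and $\|L\|=O(\sqrt r)$. Applying (A.4) and Lemma A.1 to $\ell_N$ itself gives the matching lower limit. Therefore $\ell_N^T\Omega\ell_N\to c^TV_Jc$.

*Step 3: estimated weights.* Call a quantity *negligible* if it is $O_p(r^CN^{-c'})$ for some $C,c'>0$. Since $r\le\log N$, it remains $o_p(1)$ after multiplication by any power of $r$.

The entries of $\chi(\eta)\chi(\eta)^T$ are dominated by $(1+|\epsilon|+|\kappa|)^2$, which has a moment of some order $\nu\in(1,2]$. The inequality of von Bahr and Esseen (1965) states that $E|\sum X_i|^\nu\le2\sum E|X_i|^\nu$ for independent centered variables. So the sample covariance of $\chi(\eta)$ has negligible error.

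The least squares estimator has error $O_p(N^{-1/2})$, because $E[|u|^2\epsilon^2]<\infty$. Substituting it changes $\chi$ by $O_p(\sqrt{r/N})$ in empirical $L^2$ norm. Thus $\hat\Omega-\Omega$ is negligible, and so is $\hat G-G$ by Chebyshev's inequality.

We have $\|H\|,\|\hat H\|\le r$, $\|\hat H-H\|\le r^2\|\hat\Omega-\Omega\|$ and $\|G\|=O(\sqrt r)$. With Step 2, this shows that the sample version $\hat L$ exists with probability tending to one and that $\hat L-L$ is negligible. Now $\tilde\eta-\eta=\hat L\hat g(\eta)$ and $\sqrt N|g^\circ|=O_p(\sqrt r)$. By (A.3),

$$\sqrt N\,c^T(\tilde\eta-\eta)=\sqrt N\,\ell_N^Tg^\circ+o_p(1).$$

*Step 4: limit law.* The leading term is a sum of $N$ independent centered variables. Each has $L^{2\nu}$ norm $O(rN^{-1/2})$, so Lyapunov's condition holds. The sum is therefore jointly asymptotically normal with $\Delta_N$. Its variance tends to $c^TV_Jc$.

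In its covariance with $\Delta_N$, the feature terms cancel because $E[\phi_is]=E[\phi_i\bar s]$. What remains is $E[h\epsilon s]+\lambda^TE[\kappa s]=c^Tb(s)$. The Cramér–Wold device and Le Cam's third lemma give the limit law and regularity. $\Box$

The converse rests on two lemmas. The first says that a martingale with few states can seldom move in $m+1$ directions at once.

**Lemma A.2.** *Let $S_0,\dots,S_k$ be a Markov chain, with $S_0$ constant and at most $W$ values at each time. Let $Z_k\in\mathbb R^{m+1}$ be a centered function of $S_k$, and put $Z_j=E[Z_k\mid S_j]$. Given $c_0>0$, call $(j,e)$ active if*

$$E\big[\,|v^T(Z_j-Z_{j-1})|\ \big|\ S_{j-1}=e\big]\ge c_0\sqrt{n_j}\,|v|\quad\text{for all }v.$$

*Then for every $R>0$,*

$$\sum_jn_j\Pr\{(j,S_{j-1})\text{ is active}\}\le R\,E|Z_k|+W\sum_jn_j\Big(\frac{4\sqrt{n_j}}{c_0R}\Big)^{m+1}.$$

*Proof.* Only states of positive probability are considered. Define

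$$U_j(v,e)=E\Big[\sum_{l>j}n_l1\{(l,S_{l-1})\text{ is active}\}+v^TZ_k-R|Z_k|\ \Big|\ S_j=e\Big]$$

and $\Phi_j(v)=\max_eU_j(v,e)$. Then $\Phi_0(v)$ is the left side of the claim minus $RE|Z_k|$, and $\Phi_k(v)\le0$ for $|v|\le R$. The Markov property gives

$$U_{j-1}(v,e)=n_j1\{(j,e)\text{ is active}\}+E[U_j(v,S_j)\mid S_{j-1}=e].\tag{A.5}$$

For an active $(j,e)$, work conditionally on $S_{j-1}=e$. Let $D(v)$ be $U_j(v,S_j)$ minus its mean, and let $B_{j,e}=\{v:D(v)\le n_j\text{ a.s.}\}$. On this set, $E|D(v)|=2ED(v)_+\le2n_j$. Moreover,

$$D(v)-D(v')=(v-v')^T(Z_j-Z_{j-1}).$$

For $v,v'\in B_{j,e}$, activity thus gives $c_0\sqrt{n_j}|v-v'|\le4n_j$. So $B_{j,e}$ lies in a ball of radius $4\sqrt{n_j}/c_0$.

By (A.5), $\Phi_{j-1}(v)-\Phi_j(v)\le n_j$. Suppose this difference is positive, and let $e$ attain $\Phi_{j-1}(v)$. Then $(j,e)$ is active, and

$$U_j(v,S_j)\le\Phi_j(v)<n_j+E[U_j(v,S_j)\mid S_{j-1}=e],$$

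so $v\in B_{j,e}$. Summing over $j$ yields

$$\Phi_0(v)\le\sum_{(j,e)\text{ active}}n_j1_{B_{j,e}}(v)\qquad\text{for }|v|\le R.$$

Averaging over this ball proves the claim. $\Box$

**Lemma A.3.** *Assume the conditions of Theorem 3.2(a). Let $f=(f_1,\dots,f_\nu)^T$ have bounded components that are orthonormal in $L_0^2(Q)$. Then*

$$\limsup_N\ \frac1n\,E\Big|E\Big[\sum_{t\le n}f(w_t)\ \Big|\ S_k,\omega\Big]\Big|^2\le m.$$

*Proof.* We may assume $\nu>m$. Fix the seed; the bound below will not depend on it. The states then form a Markov chain.

Let $Z_k$ be the conditional expectation in the statement, and put $Z_j=E[Z_k\mid S_j]=E[Z_k\mid\mathcal D_1,\dots,\mathcal D_j]$. Define

$$d_j=\frac{Z_j-Z_{j-1}}{\sqrt{n_j}},\qquad \xi_j=\frac1{\sqrt{n_j}}\sum_{t\in\mathcal D_j}f(w_t).$$

The vector $\xi_j$ is independent of the earlier blocks, is centered, and has identity covariance. Also $E|\xi_j|^4\le c_1$, where $c_1$ depends only on $f$.

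Orthogonality of the increments gives $E|Z_k|^2=\sum_jn_jE|d_j|^2$. The definition of $Z_k$ gives $E|Z_k|^2=E[Z_k^T\sum_tf(w_t)]=\sum_jn_jE[d_j^T\xi_j]$. Hence

$$E|Z_k|^2=\sum_jn_jE\,\Gamma_j(S_{j-1}),\qquad \Gamma_j(e)=E[2d_j^T\xi_j-|d_j|^2\mid S_{j-1}=e]\le\nu.\tag{A.6}$$

Fix $\varepsilon>0$ and suppose $\Gamma_j(e)>m+\varepsilon$. We show that $(j,e)$ is active for some $m+1$ coordinates of $Z$. Work conditionally on $S_{j-1}=e$, and let $C=E[d_j\xi_j^T]$ have singular values $\lambda_1\ge\dots\ge\lambda_\nu$. Bessel's inequality gives $\sum\lambda_i^2\le E|d_j|^2$, and $\operatorname{tr}C\le\sum\lambda_i$. Therefore

$$m+\varepsilon<\Gamma_j(e)\le\sum_i(2\lambda_i-\lambda_i^2)\le m+2\nu\lambda_{m+1}.$$

Since $\Gamma_j(e)>0$, Cauchy–Schwarz also gives $E|d_j|^2\le4\nu$.

So $C$ lies in the compact set where $\sum\lambda_i^2\le4\nu$ and $\lambda_{m+1}\ge\varepsilon/(2\nu)$. Every matrix in this set has $m+1$ independent rows. By compactness, there is $c_2=c_2(\varepsilon,\nu)>0$ such that some $m+1$ rows of $C$ form a matrix with least singular value at least $c_2$.

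For a unit vector $v$ supported on those coordinates, put $X=v^Td_j$. By Hölder's inequality,

$$c_2\le|E[X\xi_j]|\le(E|X|)^{1/2}(EX^2)^{1/4}(E|\xi_j|^4)^{1/4}.$$

Thus $E|X|\ge c_0:=c_2^2/\sqrt{4\nu c_1}$, which is the required activity.

Apply Lemma A.2 to each set of $m+1$ coordinates, with $R=\varepsilon'\sqrt n$. Since $E|Z_k|\le\sqrt{\nu n}$, (A.6) gives

$$\frac{E|Z_k|^2}n\le m+\varepsilon+\nu\binom\nu{m+1}\Big\{\varepsilon'\sqrt\nu+W\Big(\frac{4\sqrt{\max_jn_j/n}}{c_0\varepsilon'}\Big)^{m+1}\Big\}.$$

The term containing $W$ tends to zero by assumption. Average over the seed, and let $N\to\infty$, $\varepsilon'\to0$ and $\varepsilon\to0$ in this order. $\Box$

***Proof of Theorem 3.2.*** (a) Define $0\preceq J_N\preceq I$ on $L_0^2(Q)$ by

$$\langle f,J_Nf\rangle=\frac1n\,E\Big(E\Big[\sum_{t\le n}f(w_t)\ \Big|\ S_k,\omega\Big]\Big)^2.$$

The space is separable, so along a subsequence $J_N$ converges in the weak operator topology to some $0\preceq J\preceq I$. This $J$ depends only on $Q$ and the rule. Apply Lemma A.3 to the initial segments of an orthonormal basis of bounded functions. It gives $\operatorname{tr}J\le m$.

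Let $\hat\eta$ be regular at $P\in\mathcal P_0(Q)$, and let $s$ be the score of a path. Put $X_N=\sqrt Nc^T(\hat\eta-\eta)$. Along a further subsequence, $(X_N,\Delta_N)\to(X,\Delta)$ in law, where $X$ is distributed as $c^TY$. We may assume that $X$ has finite variance.

For $A>0$ put $\varphi(x)=A\tanh(x/A)$. Regularity and Le Cam's third lemma give, for $t\ge0$,

$$E\varphi\{X+tc^Tb(s)\}=E\big[\varphi(X)\exp(t\Delta-t^2\|s\|_I^2/2)\big].$$

Differentiate at $t=0$. Since $\Delta_N$ is bounded in $L^2$,

$$c^Tb(s)\,E\varphi'(X)=E[\varphi(X)\Delta]=\lim E[\varphi(X_N)\Delta_N].$$

In the last expectation, $\Delta_N$ may be replaced by its conditional expectation given $S_k$, $\omega$ and the complete records. That variable is centered, with variance

$$\frac MN\|s\|^2+\frac nN\langle\bar s,J_N\bar s\rangle\to\|s\|_J^2.$$

Hence $\{c^Tb(s)\,E\varphi'(X)\}^2\le\operatorname{var}\{\varphi(X)\}\,\|s\|_J^2$. Let $A\to\infty$, and take the supremum over $s$ using Lemma 2.1. The same argument with $J_N=I$ shows that $V_I$ bounds every regular estimator based on the uncompressed data.

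(b) The operator $J$ has finite trace. Truncate its spectral expansion, and approximate the remaining eigenfunctions by bounded centered functions. After Gram–Schmidt orthonormalization we obtain

$$J'=\sum_{i\le\nu}p_i\,f_i\otimes f_i,\qquad 0<p_i\le1,\quad \sum p_i\le m,\quad\|J-J'\|\le\rho\varepsilon,$$

with bounded orthonormal $f_i$. For every $P\in\mathcal P_0(Q)$ we have $\|s\|_J^2\le(1+\varepsilon)\|s\|_{J'}^2$, and so $V_{J'}(P)\preceq(1+\varepsilon)V_J(P)$.

Place half-open intervals of lengths $p_1,\dots,p_\nu$ end to end in $(0,m]$, and reduce them modulo one. The $i$th interval becomes one or two disjoint intervals in $(0,1]$. Pair each of them with $f_i$, rescaled to be bounded by one. Every point is covered at most $m$ times, so this schedule has width at most $m$.

The generators of $\mathcal H_0$ are orthogonal. Hence $\|\Pi f\|^2=\sum p_i\langle f,f_i\rangle^2$, and the operator of the schedule is $J'$. Let $r\to\infty$ so slowly that eventually $2^mr^{4r}\le W/k^{m/2}$. Then (2.4) and Theorem 3.1 complete the proof. $\Box$

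***Proof of Theorem 3.3.*** (a) The score of a record in stage $l$ is $s_l=E[\bar s\mid w^{(l)}]$, and (A.1) changes accordingly. Reveal to the estimator the states at the ends of all stages.

Given the seed, the event that these states take prescribed values is an intersection of independent events, one for each stage. So the conditional expectation of the score sum of stage $l$ depends only on the seed and the states at the two ends of that stage. These conditional expectations are martingale differences in $l$, and their variances add.

Treat the initial state of stage $l$ as part of the seed, and apply Lemma A.3 to that stage. Along a common subsequence we obtain limits $J_l\in\mathcal J_{m_l}(Q_l)$. The variance of the conditioned $\Delta_N$ then tends to

$$\rho\|s\|^2+(1-\rho)\sum_l\pi_l\langle s_l,J_ls_l\rangle=\|s\|_J^2,\qquad J=\sum_l\pi_lJ_l.$$

The rest of the proof of Theorem 3.2(a) is unchanged.

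(b) Construct the schedule for each $J_l$ as in Theorem 3.2(b), and rescale its intervals into $O_l$. The union has operator $\sum\pi_lJ_l'$, which is within $\rho\varepsilon$ of $J$. It uses at most $r^{4r}(2\sqrt{k_l})^{m_l}$ states during stage $l$, and the bound $E(C_i-T_i)^2\le2\mu^2$ still holds. The estimator never uses an unrecorded coordinate, so the proof of Theorem 3.1 applies. $\Box$

***Proof of Proposition 4.1.*** Under $P_i$, the pair $(z,v)$ is independent of $x$ and has the same law as $(-z,-v)$. Hence $x$, $z$ and $zv$ are independent, and $z$ is a fair sign. Put $\psi=zv-\theta$. Then

$$E[\psi\mid w]=\alpha_if_i,\qquad E\psi=0,\qquad\epsilon=z\psi,\qquad E\psi^2=\sigma^2.$$

This verifies the properties stated in Example 1. Every centered square integrable function $s$ of $zv$ lies in $\mathcal T$, with $b(s)=(0,E[s\psi])^T$.

Let $c=(0,1)^T$. Given $J$, put $p_i=\langle f_i,Jf_i\rangle$ and $D_i=\rho+(1-\rho)p_i$. Take

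$$s=(\psi-\alpha_if_i)/\rho+\alpha_if_i/D_i,$$

which is a function of $zv$ because $|v|=|zv|$. Its two terms are orthogonal, and $\bar s=\alpha_if_i/D_i$. Direct calculation gives

$$c^TV_J(P_i)c\ \ge\ c^Tb(s)=\|s\|_J^2=\frac{\sigma^2-\alpha_i^2}\rho+\frac{\alpha_i^2}{D_i}.\tag{A.7}$$

If $Jf_i=p_if_i$, then $\langle s,s'\rangle_J=E[\psi s']=E[z\epsilon s']=c^Tb(s')$ for all $s'\in\mathcal T$. By Cauchy–Schwarz, (A.7) is then an equality. Taking $J=I$ gives $v_i^*$.

The right side of (A.7) exceeds $v_i^*$ by at most $e$ if and only if

$$(1-\rho)p_i\ge\Big(\frac{\alpha_i^2}{\alpha_i^2+e}-\rho\Big)_+.\tag{A.8}$$

Every $J\in\mathcal J_m(Q)$ has $\sum p_i\le m$, so Theorem 3.2(a) gives the lower bound $\mathcal E_m$.

For $e>\mathcal E_m$, define $p_i$ by equality in (A.8). Then $J=\sum p_if_i\otimes f_i$ belongs to $\mathcal J_m(Q)$. Its variances are at most $v_i^*+e$, and also at most $\sigma^2/\rho$. Theorem 3.2(b) with $\varepsilon\to0$ gives the matching upper bound. $\Box$

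***Proof of Corollary 3.1.*** Suppose $\log W/\log k\to\infty$. Let $r\to\infty$ so slowly that eventually $(2r^4\sqrt k)^r\le W$. By (2.4) and Theorem 3.1, the full schedule has the required properties.

Otherwise, $W=o(k^{(m+1)/2})$ along a subsequence for some integer $m$. Take the laws of Example 1. If $p$ or $q$ exceeds one, add independent fair signs as further covariates, which leaves (A.7) unchanged.

Theorem 3.2(a), applied along the subsequence, yields a $J$ with $\sum_i\langle f_i,Jf_i\rangle\le m$. Hence $D_i<1$ for some $i$. By (A.7), any estimator based on the rule that is regular at $P_i$ has variance greater than $v_i^*$ there. $\Box$
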